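\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\U}{\bm{U}}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\ts}{\bm{\theta}^*}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\bb}{\bm{b}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\Dl}{\bm{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\left\|#1\right\|}

\title{The Limits of Parameter Estimation\\ from Nonlinear Fourier Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an $s$-sparse parameter $\ts\in\R^p$ from $n$ observations $y_i=f(\langle\bm{x}_i,\ts\rangle)$, where the features are random rows of a randomly signed Hadamard or cosine transform. For Gaussian features, Oymak and Soltanolkotabi showed that projected gradient descent treats the nonlinearity as noise and reaches squared error $O(s\log p/n)$. They expected the same for Fourier type features. We show that this is false, and we determine the correct error. Suppose $\ts$ has Gaussian amplitudes on an arbitrary support $S$, and $f$ is odd with nonzero first and third Hermite coefficients. Under a sparsity constraint the mean squared error is of order $s/n+\mathrm{Q}(S)/s^3$, up to an additive $O(1/s)$, where the additive energy $\mathrm{Q}(S)$ counts the solutions of $j_1+j_2=j_3+j_4$ in $S$. Under an $\ell_1$ constraint the second term can rise to its power $3/4$, and no further. In particular, the error on a block of consecutive coordinates stays of constant order at every sample size. For one-bit cosine observations of an initial block we prove that no estimator avoids such a floor.
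\end{abstract}

\section{Introduction}
Data used for estimation have often passed through a quantizer, a saturating amplifier or some other nonlinear device. A standard model is
\begin{equation}\label{model}
y_i=f(\langle\bm{x}_i,\ts\rangle),\qquad i=1,\ldots,n,
\end{equation}
where both the parameter $\ts\in\R^p$ and the link $f:\R\to\R$ are unknown. Let $\X\in\R^{n\times p}$ have rows $\bm{x}_i$. A popular approach is to ignore $f$ and run Projected Gradient Descent (PGD) on the least squares cost,
\begin{equation}\label{pgd}
\tht_{\tau+1}=\mathcal{P}_{\mathcal K}\Big(\tht_\tau+\frac1n\X^T(\bm y-\X\tht_\tau)\Big),\qquad \tht_0=\bm 0.
\end{equation}
Here $\mathcal P_{\mathcal K}$ is the Euclidean projection onto $\mathcal K=\{\tht:\mathcal R(\tht)\le\mathcal R(\mu\ts)\}$, the function $\mathcal R$ is a regularizer, and $\mu=\E[f(g)g]$ for $g\sim\mathcal N(0,1)$.

Oymak and Soltanolkotabi \cite[Theorem 3.1]{OS} proved that this approach works for Gaussian $\X$. For an $s$-sparse unit vector and the $\ell_0$ or $\ell_1$ regularizer, their theorem gives
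\begin{equation}\label{os}
\nm{\tht_\tau-\mu\ts}^2\lesssim\Big(\frac{Cs\log p}{n}\Big)^{\tau}+\frac{s\log p}{n}.
\end{equation}
Thus the nonlinearity costs no more than additive noise. Fewer iterations translate into less time only if $\X$ can be applied quickly. In a footnote to their Section 3.1 the authors state that they expect the bound to persist for Fourier type matrices. Their imaging experiment uses such a matrix, consisting of random signs, a Discrete Cosine Transform (DCT) and random subsampling.

One obstacle to this extension is well known. If $\ts$ has a dominant coordinate, then $\langle\bm x_i,\ts\rangle$ is far from Gaussian and least squares is biased \cite{ALPV}. That obstacle disappears when $\ts$ is spread over many coordinates. In this paper we show that a second one remains, even when every $\langle\bm x_i,\ts\rangle$ is exactly Gaussian. The link mixes triples of active coordinates and deposits their product at sums and differences of their indices. If many of these land back in the support, the distortion cannot be projected away, and more rows do not average it out. We give matching upper and lower bounds for this effect on every support. We also show that it can defeat every algorithm.

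\section{Precise measures for additive structure}
We first specify the features, the parameter and the link. Throughout, $\nm{\cdot}$ is the Euclidean norm and $\z_A$ is the restriction of $\z$ to an index set $A$.

\begin{definition}[Fourier type features]\label{deffeat}
Let $\U\in\R^{p\times p}$ satisfy $\U^T\U=p\bm I$ and $|U_{\xi j}|\le2$, and denote its rows by $\U_\xi$. The features are $\bm x_i=\bm D\U_{\xi_i}$, where $\xi_1,\ldots,\xi_n$ are independent uniform row indices and $\bm D$ is an independent diagonal matrix of random signs.
\end{definition}

The two main examples are the following.
\begin{itemize}
\item \textbf{Hadamard:} $U_{\xi j}=(-1)^{\langle\xi,j\rangle}$ for $\xi,j\in\mathbb F_2^d$, with $p=2^d$.
\item \textbf{DCT:} $U_{\xi j}=c_\xi\cos\big(\pi\xi(2j+1)/(2p)\big)$ for $0\le\xi,j<p$, with $c_0=1$ and $c_\xi=\sqrt2$ otherwise.
\end{itemize}
The two dimensional DCT is a tensor product of two DCTs and is also covered.

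\begin{definition}[parameter and link]\label{deflink}
Fix any set $S$ of $s$ coordinates. The parameter vanishes off $S$ and equals $\g/\sqrt s$ on $S$, where $\g\sim\mathcal N(\bm 0,\bm I_s)$ is independent of $\bm D$ and the $\xi_i$. The link $f$ is an odd Borel function with $\sup_z|f(z)|/(1+|z|)<\infty$. With $H_k$ the orthonormal Hermite polynomials and $a_k=\E[f(g)H_k(g)]$, we assume $\mu=a_1>0$ and $a_3\ne0$.
\end{definition}

The sign function, clipping and $\tanh$ all qualify. With high probability $\ts$ has norm close to one and entries of size $O(\sqrt{\log s/s})$, so it has no dominant coordinate. Our bounds depend on $\U$ and $S$ through two numbers.

\begin{definition}[energy and row variance]\label{defen}
Put $\vv_\xi=(\U_\xi)_S/\sqrt s$. For independent uniform rows $\xi,\xi'$ let $\rho=\langle\vv_\xi,\vv_{\xi'}\rangle$. Define
\begin{itemize}
\item \textbf{Energy:} $\En=s\,\E[\rho^4]$,
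\item \textbf{Row variance:} $\nu=\E\big[(\nm{\vv_\xi}^2-1)^2\big]$.
\end{itemize}
\end{definition}

Orthogonality gives $\E[\vv_\xi\vv_\xi^T]=\bm I/s$, and $\nm{\vv_\xi}\le2$. Hence
\begin{equation}\label{basic}
\E\nm{\vv_\xi}^2=1,\qquad \E[\rho^2]=1/s,\qquad 1/s\le\En\le16,\qquad\nu\le3.
\end{equation}
For our two examples $\nu$ is negligible and $\En$ is a familiar combinatorial quantity. The \emph{additive energy} of $S$ is
\[
\mathrm Q(S)=\#\{(j_1,j_2,j_3,j_4)\in S^4:\ j_1+j_2=j_3+j_4\},
\]
with addition in $\mathbb F_2^d$ for the Hadamard matrix and in $\mathbb Z$ for the DCT. It lies between $s^2$ and $s^3$.

\begin{lemma}\label{lemcomb}
For the Hadamard matrix, $\nu=0$ and $\En=\mathrm Q(S)/s^3$. For the DCT with $p\ge4$, we have $\nu\le1/s$ and $\frac1{16}\mathrm Q(S)/s^3\le\En\le33\,\mathrm Q(S)/s^3$.
\end{lemma}

\section{Precise error floors for Fourier type features}
We work in the setting of Definitions \ref{deffeat} and \ref{deflink}. The letters $c,C$ denote positive constants that depend only on $f$ and may change from line to line. For the results on PGD we assume
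\begin{equation}\label{samples}
s\ge C_1,\qquad n\ge C_1s\log^4p,
\end{equation}
where $C_1$ is sufficiently large in terms of $f$. Let $\Omega$ be the restricted isometry event of Lemma \ref{rip}, which has probability at least $1-p^{-10}$. We measure the error by
\[
e_\tau=\E\big[\nm{\tht_\tau-\mu\ts}^2\,\one_\Omega\big].
\]
Our lower bounds therefore also hold without the indicator.

\subsection{Projected Gradient Descent with a sparsity constraint}
Our first result determines the error when $\mathcal K$ is the set of $s$-sparse vectors.

\begin{theorem}\label{thm0}
Let $\mathcal R=\nm{\cdot}_{\ell_0}$ and assume \eqref{samples}. For every support $S$ of size $s$ and every $\tau\ge1$,
\begin{equation}\label{main0}
c\Big(\frac sn+\En\Big)-C\nu-\varrho^\tau\ \le\ e_\tau\ \le\ C\Big(\frac sn+\En+\nu\Big)+\varrho^\tau,
\end{equation}
where $\varrho=Cs\log^4p/n\le1/2$.
\end{theorem}

The linear convergence in \eqref{os} thus survives up to logarithms, but the radius of the limiting neighborhood does not. For the Hadamard matrix the limiting error is, up to constants,
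\[
\frac sn+\frac{\mathrm Q(S)}{s^3},
\]
and samples beyond $n\approx s^4/\mathrm Q(S)$ improve it by at most a constant factor. The same formula holds for the DCT up to an additive $O(1/s)$. The smallest possible energy, of order $1/s$, matches the squared fluctuation of $\nm{\ts}$ in our model. The new phenomenon occurs when $\En\gg1/s$.

An exact identity explains the role of the energy. Let $\bm w=\bm y-\mu\X\ts$ be the effective noise of \cite{OS}, and let $\sigma^2=\sum_{k\ge3}a_k^2$. For the Hadamard matrix, equations \eqref{second} and \eqref{split} below give
\begin{equation}\label{exact}
\E\nm{\tfrac1n(\X^T\bm w)_S}^2=\sigma^2\frac sn+\Big(1-\frac1n\Big)\sum_{k\ge3}a_k^2\,\Pro(J_1+\cdots+J_k\in S),
\end{equation}
where the $J_i$ are independent and uniform on $S$. Independent noise would produce only the first term. The probability for $k=3$ equals $\En$. The harder part of the theorem concerns the coordinates outside $S$. There the distortion can have total squared norm of constant order, and it competes with arbitrarily small entries of $\ts$.

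\subsection{Projected Gradient Descent with an $\ell_1$ constraint}
The Gaussian bound \eqref{os} is the same for the two regularizers. With Fourier type features their errors can differ polynomially.

\begin{theorem}\label{thm1}
Let $\mathcal R=\nm{\cdot}_{\ell_1}$ and assume \eqref{samples}. For every support $S$ of size $s$ and every $\tau\ge1$,
\[
c\Big(\frac sn+\En\Big)-C\Big(\nu+\frac1s\Big)-\varrho^\tau\ \le\ e_\tau\ \le\ C\Big(\frac{s\log p}n+\En^{3/4}+\nu\Big)+\varrho^\tau,
\]
where $\varrho=Cs\log^4p/n\le1/2$.

The exponent $3/4$ is optimal. Let $\U$ be the Hadamard matrix, let $s$ be a power of two and let $p\ge s^2$. For every $\alpha\in[s^{-1/4},1]$ with $\alpha s$ an integer, there is a support with $\alpha^4\le\En\le80\alpha^4$ and $\liminf_{\tau}e_\tau\ge c\alpha^3$.
\end{theorem}

\subsection{Arbitrary estimators}
One may ask whether a better algorithm removes the floor. For the Hadamard matrix there is an elementary obstruction. If $S$ is a subgroup, the vectors $\vv_\xi$ take only $s$ values, and these form an orthonormal basis. One-bit data then reveal only the signs of $s$ independent Gaussians, so every estimator of $\ts$ has mean squared error at least $1-2/\pi$.

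The DCT has no such degeneracy on an initial block. Any $s$ of the $p$ vectors $\vv_\xi$ are linearly independent, and $p/s$ may be arbitrarily large. Nevertheless the floor persists.

\begin{theorem}\label{thmit}
There are numerical constants $\eta,s_0>0$ with the following property. Let $\U$ be the DCT, $f=\mathrm{sgn}$ and $S=\{0,\ldots,s-1\}$, where $s_0\le s\le p$. For every $n$ and every estimator $\hat\tht$, which may use $\bm y$, $S$, $f$, $\bm D$ and the row indices,
\[
\Pro\big(\|\hat\tht-\ts\|>\eta\big)\ge1/3.
\]
The same holds if all $p$ rows are observed.
\end{theorem}

One-bit data do not change when $\ts$ is normalized, and $\nm{\ts}\to1$ in probability. By averaging, for large $s$ every estimator errs by $\eta/2$, with probability at least $1/4$, on some \emph{fixed unit vector} supported on $S$ whose entries are at most $2\sqrt{\log s/s}$ in magnitude. So \eqref{os} fails in the original normalization of \cite{OS}, for every step size and every way of subsampling the rows.

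\section{Examples}
We now apply these theorems to some concrete supports.

\subsection{Structured supports}
Consider the Hadamard matrix or the DCT along any sequence with $s\to\infty$ and $n/(s\log^4p)\to\infty$. By Lemma \ref{lemcomb}, for either regularizer and any $\tau\ge1$,
\[
e_\tau\to0\qquad\text{if and only if}\qquad\mathrm Q(S)=o(s^3).
\]
An arithmetic progression in $\mathbb Z$ has $\mathrm Q(S)=(2s^3+s)/3$. So PGD with the DCT is inconsistent on every progression, wherever it is located.

The same happens for the two dimensional DCT used in \cite[Section 4.2]{OS}. For a product set $S=S_1\times S_2$, Definition \ref{defen} gives $\En=\En_1\En_2$ and $1+\nu=(1+\nu_1)(1+\nu_2)$. A rectangular patch with growing sides thus has $\En\ge24^{-2}$ and $\nu\to0$, and the error stays bounded away from zero.

\subsection{Randomly permuted coordinates}
Let $A$ be a uniformly random $m$-subset of a subgroup of $\mathbb F_2^d$, or of an integer interval, of size $M$. At most $4m^2$ additive quadruples in $A$ have a repeated entry. The ambient set has at most $M^3$ additive quadruples with distinct entries, and each lies in $A$ with probability at most $(m/M)^4$. Hence
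\begin{equation}\label{random}
\E\,\mathrm Q(A)\le4m^2+m^4/M.
\end{equation}
Suppose now that the columns of the Hadamard matrix or the DCT are randomly permuted. For every support, Theorem \ref{thm0} bounds the limiting error by $C(s/n+s/p+1/s)$. This is $O(s/n)$ whenever $n\le\min(p,s^2)$. A permutation costs $O(p)$ operations, and in this range it repairs what the random signs cannot.

\section{Prior Art}
Related work falls into four groups.
\begin{itemize}
\item \textbf{Unstructured features.} For Gaussian features, the principle that nonlinearity acts as noise was established for the generalized lasso in \cite{PV,TAH} and for iterative schemes in \cite{OS}. With independent sub-Gaussian entries a bias appears, which for one-bit data vanishes as $\nm{\ts}_{\ell_\infty}\to0$ \cite{ALPV}. Genzel and Stollenwerk \cite{GS} give a general theory and point to structured measurements as an open direction.
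\item \textbf{Fast transforms and linear observations.} Randomly signed Fourier type matrices match the Gaussian convergence rates up to logarithms \cite{ORS}. Exact universality results for regularized linear regression appear in \cite{DSL}. Subgroups are known to be hard supports for the restricted isometry property \cite{BLLMR}, but there they cost only logarithmic factors in $n$.
\item \textbf{Fast transforms and quantized observations.} Recovery guarantees are available for Gaussian circulant matrices \cite{DJR} and for quantizers with random dither \cite{DM,XJ}. These results use a different matrix or a different observation model from ours.
\item \textbf{Classical signal theory.} The spectrum of a distorted stationary Gaussian process is a mixture of convolution powers of the input spectrum \cite{Bennett,VM}. Identity \eqref{exact} is a finite version of this fact. Logan \cite{Logan} studied when zero crossings determine a signal, and it is classical that they do not determine a low-pass signal uniquely. Non-uniqueness alone does not give Theorem \ref{thmit}, since the competing signals could be nearby or have negligible posterior mass.
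\end{itemize}
Relative to this literature, our contributions are as follows.

$\bullet$ \textbf{A sharp law on every support.} We are not aware of earlier matching bounds for nonlinear observations with these matrices. Ours require neither dither nor continuity of $f$.

$\bullet$ \textbf{A gap between regularizers.} The worst-case floors $\En$ and $\En^{3/4}$ differ polynomially.

$\bullet$ \textbf{A bound for all algorithms.} It holds for typical parameters, uniformly in $n$ and $p$.

Several tools are borrowed. The contraction argument for PGD is standard \cite{BD,ORS}. Writing a rough function of a Gaussian as an iterated divergence and applying Meyer's inequality is an idea we take from Nourdin and Nualart \cite{NN}. We combine it with a Hausdorff--Young inequality in order to sum over all $p$ coordinates without loss. The proportion $1/\sqrt3$ of real zeros used in Theorem \ref{thmit} goes back to Dunnage \cite{Dunnage}, and our sum over subsets of zeros resembles sample compression arguments \cite{LW}.

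\section{Conclusion and future directions}
With Fourier type features, a nonlinearity behaves like noise only to the extent that the support lacks additive structure. Several questions remain.
\begin{itemize}
\item \textbf{Other links and amplitudes.} Our bounds assume an odd link and Gaussian amplitudes, and the lower bounds for PGD use $a_3\neq0$. We expect an even component to bring in the solutions of $j_1+j_2=j_3$.
\item \textbf{The best estimator on a given support.} Energy governs PGD, but we do not claim that it governs the Bayes error. In view of \cite{Logan}, the location of a block should matter. We have also made no attempt to optimize the very small constant $\eta$.
\item \textbf{Other structures.} It would be useful to identify the analogue of $\En$ for low-rank or piecewise constant parameters.
\end{itemize}

\section{Proofs}
Given $\bm D$, the vector $\bm D\ts$ has the law of $\ts$, and both projections commute with sign changes. We may therefore take $\bm D=\bm I$. We write $\E_\xi$ and $\E_{\xi,\xi'}$ for averages over uniform rows with $\g$ fixed. Put
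\[
w(z)=f(z)-\mu z,\qquad u_\xi=\langle\vv_\xi,\g\rangle,\qquad
\bb=\frac1n\sum_{i=1}^nw(u_{\xi_i})\U_{\xi_i},\qquad \Dl=\E_\xi[w(u_\xi)\U_\xi].
\]
Thus $\bb=\X^T\bm w/n$ and $\Dl=\E[\bb\mid\g]$. With $\h_\tau=\tht_\tau-\mu\ts$, the update \eqref{pgd} reads
\begin{equation}\label{rec}
\tht_{\tau+1}=\mathcal P_{\mathcal K}(\mu\ts+\z),\qquad \z=\big(\bm I-\tfrac1n\X^T\X\big)\h_\tau+\bb.
\end{equation}
Finally, let $\nm{\z}_{(s)}=\max_{|A|\le s}\nm{\z_A}$.

\subsection{Preliminaries}
We use three published results and one interpolation inequality.

\begin{lemma}[restricted isometry; \cite{RV} and {\cite[Theorem 12.31]{FR}}]\label{rip}
There is a numerical constant $C_0$ such that the following holds if $p\ge9$ and $\delta:=C_0\sqrt{s\log^4p/n}<1$. The event $\Omega$ that
\[
\big|\nm{\X\vv}^2/n-\nm{\vv}^2\big|\le\delta\nm{\vv}^2\quad\text{for all $3s$-sparse }\vv
\]
has probability at least $1-p^{-10}$.
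\end{lemma}

By \eqref{samples} we may assume that $\delta$ is smaller than any given constant depending on $f$.

For a vector field $F$ on Gaussian space, let $\nabla^*F=\langle\g,F\rangle-\operatorname{div}F$. On tensor fields $\nabla^*$ acts on one index, and tensors carry the Euclidean norm.

\begin{lemma}[Meyer's inequality; {\cite[Theorem 2.5.5]{NP}}]\label{meyer}
Let $F:\R^s\to(\R^s)^{\otimes3}$ and its weak derivatives up to order three belong to Gaussian $L^8$. Then
\[
\E\big|(\nabla^*)^3F\big|^8\le C\sum_{l=0}^3\E\|\nabla^lF\|^8,
\]
with a numerical constant $C$ that does not depend on $s$.
\end{lemma}

\begin{lemma}[hypercontractivity; see {\cite[Section 2.8]{NP}}]\label{hyper}
A polynomial $J$ of degree at most $N$ in a Gaussian vector satisfies $\nm J_{L^4}\le3^{N/2}\nm J_{L^2}$. Consequently, by H\"older's inequality, $\nm J_{L^2}\le3^N\nm J_{L^1}$.
\end{lemma}

\begin{lemma}\label{hy}
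For every function $K(\xi,\xi')$,
\[
\sum_{j}\big|\E_{\xi,\xi'}[K\,U_{\xi j}U_{\xi'j}]\big|^4\le16\big(\E_{\xi,\xi'}|K|^{4/3}\big)^3.
\]
\end{lemma}
\begin{proof}
The functions $(\xi,\xi')\mapsto U_{\xi j}U_{\xi'j}$ are orthonormal and bounded by $4$. The coefficient map thus has norm at most $1$ from $L^2$ to $\ell_2$, and at most $4$ from $L^1$ to $\ell_\infty$. By the Riesz--Thorin theorem it has norm at most $2$ from $L^{4/3}$ to $\ell_4$.
\end{proof}

We also use Parseval's identity $\nm{\E_\xi[R_\xi\U_\xi]}^2=\E_\xi R_\xi^2$, and the rule $\E[H_k(g)H_l(g')]=\one_{k=l}\,t^k$ for jointly Gaussian standard variables with correlation $t$.

\subsection{Key lemmas for controlling the distortion}
The first lemma describes $\Dl$. Its main point is the eighth moment bound \eqref{d8}, which involves all $p$ coordinates and yet does not depend on $p$.

\begin{lemma}\label{key}
There is a decomposition $\Dl=\Dl'+\Dl''$ such that
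\begin{align}
&\E\nm{\Dl''}^2\le C\nu,\qquad \E\nm{\Dl'_S}^2\le C\En,\label{d2}\\
&\E\nm{\Dl'}_{\ell_8}^8\le C(\En/s)^3.\label{d8}
\end{align}
Moreover, for every fixed index set $A$,
\begin{align}
&\E\nm{\Dl_A}^2\ge\frac{a_3^2}2\sum_{j\in A}\E[\rho^3U_{\xi j}U_{\xi'j}]-C\nu,\label{dlow}\\
&\E\langle\Dl,\ts\rangle^2\le C(1/s+\nu).\label{drad}
\end{align}
\end{lemma}

\begin{proof}
Write $r=\nm{\vv_\xi}$. For $r>0$ put $\bar\vv=\vv_\xi/r$ and $\bar u=\langle\bar\vv,\g\rangle\sim\mathcal N(0,1)$. Let $\chi=\one\{r\ge1/2\}$, so that $\E_\xi[1-\chi]\le2\nu$ by Markov's inequality. Let $r',\bar\vv',\bar u',\chi'$ be the same quantities for $\xi'$, and put $\bar\rho=\langle\bar\vv,\bar\vv'\rangle$. When $\chi\chi'=1$ we have $|\bar\rho|\le\min(1,4|\rho|)$.

Let $a_k(r)=\E[f(rg)H_k(g)]$. With $\varphi$ the standard normal density,
\[
a_k(r)=r^{-1}\int f(z)H_k(z/r)\varphi(z/r)\,dz.
\]
So $a_1(\cdot)$ and $a_3(\cdot)$ are continuously differentiable on $[1/2,2]$, and they are bounded on $[0,2]$. It follows that
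\begin{equation}\label{lip}
|a_1(r)-\mu r|+|a_3(r)-a_3r^3|\le C|r^2-1|\qquad(0\le r\le2).
\end{equation}
Since $f$ is odd, $w_r(z):=f(rz)-a_1(r)z=\sum_{k\ge3}a_k(r)H_k(z)$. Define
\[
\Dl'=\E_\xi[\chi\,w_r(\bar u)\U_\xi],\qquad
\Dl''=\E_\xi\Big[\big(\chi\,(a_1(r)-\mu r)\bar u+(1-\chi)w(u_\xi)\big)\U_\xi\Big].
\]

\textbf{Second moments.} Parseval's identity and \eqref{lip} give $\E\nm{\Dl''}^2\le C\nu$. Since $\sum_{j\in S}U_{\xi j}U_{\xi'j}=s\rho$,
\begin{equation}\label{second}
\E\nm{\Dl'_S}^2=s\,\E_{\xi,\xi'}\Big[\chi\chi'\rho\sum_{k\ge3}a_k(r)a_k(r')\bar\rho^{\,k}\Big]\le Cs\,\E[\rho^4].
\end{equation}
This proves \eqref{d2}.

\textbf{Eighth moment.} For a function $\psi$ of at most linear growth with $\E\psi(g)=0$, put
\[
(\mathcal A\psi)(z)=e^{z^2/2}\int_z^\infty\psi(t)e^{-t^2/2}dt=-e^{z^2/2}\int_{-\infty}^z\psi(t)e^{-t^2/2}dt.
\]
Using the first form for $z\ge0$ and the second for $z<0$ shows that $\mathcal A\psi$ is bounded. It is locally Lipschitz and satisfies, almost everywhere,
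\begin{equation}\label{stein}
z\,\mathcal A\psi(z)-(\mathcal A\psi)'(z)=\psi(z).
\end{equation}
Integration by parts gives $\E[\psi(g)P(g)]=\E[\mathcal A\psi(g)P'(g)]$ for every polynomial $P$. Since $w_r$ is orthogonal to all polynomials of degree at most two, the functions $w_r$, $\mathcal Aw_r$ and $\mathcal A^2w_r$ have mean zero. Hence $\phi_r=\mathcal A^3w_r$ is well defined. By \eqref{stein} it has three weak derivatives, and
\[
|\phi_r^{(l)}(z)|\le C(1+|z|)^4\qquad(0\le l\le3,\ \ 1/2\le r\le2).
\]

For a unit vector $\bar\vv$ we have $\nabla^*(\phi(\bar u)\bar\vv)=\bar u\phi(\bar u)-\phi'(\bar u)$. Applying this three times gives
\[
\Delta'_j=(\nabla^*)^3F_j,\qquad F_j=\E_\xi\big[\chi\,\phi_r(\bar u)\,\bar\vv^{\otimes3}\,U_{\xi j}\big].
\]
Furthermore,
\[
\|\nabla^lF_j\|^2=\E_{\xi,\xi'}[K_l\,U_{\xi j}U_{\xi'j}],\qquad
K_l=\chi\chi'\,\phi_r^{(l)}(\bar u)\,\phi_{r'}^{(l)}(\bar u')\,\bar\rho^{\,3+l}.
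\]
For fixed $\xi,\xi'$ we have $\E_{\g}|K_l|^4\le C\rho^{12}$. We apply Lemma \ref{hy} for each $\g$, and then Minkowski's inequality in $L^3$, to obtain
\[
\E\sum_j\|\nabla^lF_j\|^8\le16\,\E_{\g}\big(\E_{\xi,\xi'}|K_l|^{4/3}\big)^3
\le16\Big(\E_{\xi,\xi'}\big(\E_{\g}|K_l|^4\big)^{1/3}\Big)^3\le C\big(\E[\rho^4]\big)^3.
\]
Lemma \ref{meyer} now yields \eqref{d8}.

\textbf{Lower bound.} The projection of $\Dl$ onto the third Wiener chaos is $\E_\xi[a_3(r)H_3(\bar u)\U_\xi]$, where rows with $r=0$ contribute nothing. By Parseval's identity and \eqref{lip}, its mean squared distance from
\[
\bm\Gamma=a_3\,\E_\xi[r^3H_3(\bar u)\U_\xi]
\]
is at most $C\nu$. Projection does not increase the $L^2$ norm of any coordinate, so $\E\nm{\Dl_A}^2\ge\frac12\E\nm{\bm\Gamma_A}^2-C\nu$. Since $\E\Gamma_j^2=a_3^2\,\E[\rho^3U_{\xi j}U_{\xi'j}]$, this is \eqref{dlow}.

\textbf{Radial component.} We have $\langle\Dl,\ts\rangle=\E_\xi[u_\xi w(u_\xi)]$. The rows with $\chi=0$ contribute at most $C\nu$ in $L^2$ norm. The remaining part has mean $\E_\xi[\chi\,r(a_1(r)-\mu r)]$, whose square is at most $C\nu$ by \eqref{lip}. The function $zw(z)$ is even, so the variance of this part is at most $C\,\E[\chi\chi'\bar\rho^2]\le C/s$. As $\nu\le3$, we get \eqref{drad}.
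\end{proof}

The second lemma accounts for the sampling of rows. It allows the index set to be chosen by the algorithm.

\begin{lemma}\label{sample}
Assume \eqref{samples}. Then
\begin{align}
&c(s/n+\En)-C\nu\le\E\nm{\bb_S}^2\le C(s/n+\En+\nu),\label{bS}\\
&\E\langle\bb,\ts\rangle^2\le C(1/s+\nu),\qquad \E\nm{\bb}_{(s)}^4\le Cs^2.\label{brad}
\end{align}
Every random set $A$ with $|A|\le s$, however it depends on $\X$ and $\ts$, obeys
\begin{equation}\label{bA}
\E\nm{\bb_A}^2\le C\nu+C\Big(\frac{\E|A|}s\Big)^{3/4}\Big(\En^{3/4}+\frac{s\log p}n\Big).
\end{equation}
\end{lemma}

\begin{proof}
Given $\g$, the vector $\bb$ is an average of $n$ i.i.d.\ terms with mean $\Dl$. Hence
\begin{equation}\label{split}
\E\nm{\bb_S}^2=\Big(1-\frac1n\Big)\E\nm{\Dl_S}^2+\frac sn\,\E\big[\nm{\vv_\xi}^2w(u_\xi)^2\big].
\end{equation}
The last expectation is at most $C$. It is at least $c$, because $\E[w(rg)^2]\ge c$ for $r\in[1/2,2]$ and $\E_\xi[\chi r^2]\ge3/4$. For $A=S$ the sum in \eqref{dlow} equals $\En$. Together with \eqref{d2} this proves \eqref{bS}.

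Let $\bm\zeta=\bb-\Dl$ and $w_i=w(u_{\xi_i})$. Conditional independence gives $\E\langle\bm\zeta,\ts\rangle^2\le C/n$, and we have $\nm{\bb}_{(s)}\le2\sqrt s\,n^{-1}\sum_i|w_i|$. With \eqref{drad} this proves \eqref{brad}.

By symmetrization given $\g$, followed by Hoeffding's inequality and a union bound over coordinates,
\[
\E\nm{\bm\zeta}_{\ell_\infty}^8\le C\Big(\frac{\log p}n\Big)^4\E\Big(\frac1n\sum_iw_i^2\Big)^4\le C\Big(\frac{\log p}n\Big)^4.
\]
For $|A|\le s$ we have the pointwise bound
\[
\nm{\bb_A}^2\le3\nm{\Dl''}^2+3|A|^{3/4}\Big(\nm{\Dl'}_{\ell_8}^2+s^{1/4}\nm{\bm\zeta}_{\ell_\infty}^2\Big).
\]
Take expectations, and use H\"older's inequality with exponents $4/3$ and $4$. Then \eqref{d2} and \eqref{d8} give \eqref{bA}.
\end{proof}

\subsection{Proof of Theorem \ref{thm0}}
Put $\varepsilon=s/n+\En$. All $e_\tau$ are finite, since $\X$ has bounded entries and $f$ has at most linear growth. Let $T$ be the set of $s$ coordinates retained by the projection in \eqref{rec}. The union of $S$, $T$ and the support of $\tht_\tau$ has at most $3s$ elements. So on $\Omega$,
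\begin{equation}\label{ripuse}
\nm{(\z-\bb)_{S\cup T}}\le\delta\nm{\h_\tau}.
\end{equation}

\textbf{Misidentified coordinates.} For $j\in S\setminus T$, the $j$th entry of $\h_{\tau+1}$ is $-\mu g_j/\sqrt s$. Hence for every $t>0$,
\[
|T\setminus S|=|S\setminus T|\le\#\{j\in S:|g_j|\le t\}+\frac{s\nm{\h_{\tau+1}}^2}{\mu^2t^2}.
\]
Let $A$ be either $T\setminus S$ or $S\setminus T$ on $\Omega$, and empty off $\Omega$. Then $\E|A|/s\le t+e_{\tau+1}/(\mu^2t^2)$. Optimizing over $t$ gives $\E|A|/s\le Ce_{\tau+1}^{1/3}$. Also $s\log p/n\le(s/n)^{3/4}$ by \eqref{samples}. Therefore \eqref{bA} yields
\begin{equation}\label{wrong}
\E\big[\one_\Omega\nm{\bb_{T\setminus S}}^2\big]+\E\big[\one_\Omega\nm{\bb_{S\setminus T}}^2\big]\le C\nu+Ce_{\tau+1}^{1/4}\varepsilon^{3/4}.
\end{equation}

\textbf{Upper bound.} Since $\mu\ts\in\mathcal K$, we have $\nm{\h_{\tau+1}-\z}\le\nm{\z}$. Thus $\nm{\h_{\tau+1}}^2\le2\langle\h_{\tau+1},\z\rangle$, and so $\nm{\h_{\tau+1}}\le2\nm{\z_{S\cup T}}$. By \eqref{ripuse}, \eqref{bS} and \eqref{wrong},
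\[
e_{\tau+1}\le12\delta^2e_\tau+C(\varepsilon+\nu)+Ce_{\tau+1}^{1/4}\varepsilon^{3/4}.
\]
Young's inequality bounds the last term by $\frac12e_{\tau+1}+C\varepsilon$. Iterating from $e_0\le\mu^2$ gives
\begin{equation}\label{up0}
e_\tau\le\mu^2(24\delta^2)^\tau+C(\varepsilon+\nu).
\end{equation}

\textbf{Lower bound.} The vectors $\h_{\tau+1}$ and $\z$ agree on $S\cap T$. So on $\Omega$,
\[
\nm{\bb_S}^2\le2\nm{\h_{\tau+1}}^2+2\delta^2\nm{\h_\tau}^2+\nm{\bb_{S\setminus T}}^2.
\]
By \eqref{brad}, Cauchy--Schwarz and \eqref{basic}, we have $\E[\one_{\Omega^c}\nm{\bb_S}^2]\le Csp^{-5}\le Cs^{-3}\En$. For large $s$ this is absorbed by the lower bound in \eqref{bS}. Using \eqref{wrong} we get, for some $c_1>0$ depending only on $f$,
\[
c_1\varepsilon-C\nu\le2e_{\tau+1}+2\delta^2e_\tau+Ce_{\tau+1}^{1/4}\varepsilon^{3/4}
\le Ce_{\tau+1}+2\delta^2e_\tau+\frac{c_1}2\varepsilon.
\]
Insert \eqref{up0} for $e_\tau$. For small $\delta$ this gives $e_{\tau+1}\ge c\varepsilon-C\nu-(C\delta^2)^{\tau+1}$, which completes the proof. \qed

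\subsection{Proof of Theorem \ref{thm1}}
We show that the error is governed by $\Lambda=\E\nm{\bb}_{(s)}^2$. Lemma \ref{sample} gives
\begin{equation}\label{Lam}
c(s/n+\En)-C\nu\le\Lambda\le C\big(s\log p/n+\En^{3/4}+\nu\big).
\end{equation}

\textbf{Upper bound.} Since $\tht_\tau\in\mathcal K$, we have $\nm{\h_\tau}_{\ell_1}\le2\sqrt s\nm{\h_\tau}$. Sort the entries of $\h_\tau$ by magnitude and cut them into blocks of size $s$. This writes $\h_\tau$ as a sum of $s$-sparse vectors whose norms add up to at most $\nm{\h_\tau}+\nm{\h_\tau}_{\ell_1}/\sqrt s\le3\nm{\h_\tau}$. Hence on $\Omega$,
\begin{equation}\label{rip1}
\nm{\z-\bb}_{(s)}\le3\delta\nm{\h_\tau}.
\end{equation}
Convexity of $\mathcal K$ and the same decomposition give $\nm{\h_{\tau+1}}^2\le\langle\z,\h_{\tau+1}\rangle\le3\nm{\z}_{(s)}\nm{\h_{\tau+1}}$. Therefore $e_{\tau+1}\le162\delta^2e_\tau+18\Lambda$, and
\begin{equation}\label{up1}
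e_\tau\le\mu^2(162\delta^2)^\tau+36\Lambda.
\end{equation}

\textbf{Lower bound.} The optimality condition for the projection is $\z-\h_{\tau+1}=\lambda\bm q$, where $\lambda\ge0$ and $\bm q$ is a subgradient of the $\ell_1$ norm at $\tht_{\tau+1}$. Let
\[
\Omega_1=\{\nm{\ts}_{\ell_1}\ge\sqrt s/2,\ \nm{\ts}\le2\}.
\]
Gaussian concentration gives $\Pro(\Omega_1^c)\le2e^{-cs}$. We claim that on $\Omega\cap\Omega_1$,
\begin{equation}\label{claim}
\nm{\bb}_{(s)}\le C\big(\nm{\h_{\tau+1}}+\delta\nm{\h_\tau}+|\langle\bb,\ts\rangle|\big).
\end{equation}
On this event $\nm{\bb}_{(s)}\le2\nm{\bm w}/\sqrt n\le C$, by the restricted isometry property and the growth of $f$. So \eqref{claim} holds if $\nm{\h_{\tau+1}}>\mu/8$. Otherwise,
\[
\langle\bm q,\mu\ts\rangle=\nm{(\tht_{\tau+1})_S}_{\ell_1}-\langle\bm q_S,(\h_{\tau+1})_S\rangle
\ge\mu\nm{\ts}_{\ell_1}-2\sqrt s\nm{\h_{\tau+1}}\ge\mu\sqrt s/4.
\]
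With \eqref{rip1} this gives
\[
\lambda\sqrt s\le4\langle\z-\h_{\tau+1},\ts\rangle\le4|\langle\bb,\ts\rangle|+24\delta\nm{\h_\tau}+8\nm{\h_{\tau+1}}.
\]
Since $\nm{\bb}_{(s)}\le\nm{\h_{\tau+1}}+\lambda\sqrt s+3\delta\nm{\h_\tau}$, the claim follows.

By \eqref{brad}, the complement of $\Omega\cap\Omega_1$ contributes at most $C/s$ to $\Lambda$. Squaring \eqref{claim} and using \eqref{brad} again gives $\Lambda\le C(e_{\tau+1}+\delta^2e_\tau+\nu+1/s)$. Inserting \eqref{up1}, with $\delta$ small, we obtain
\begin{equation}\label{low1}
e_{\tau+1}\ge c\Lambda-C(\nu+1/s)-(C\delta^2)^{\tau+1}.
\end{equation}
The two bounds of the theorem follow from \eqref{Lam}, \eqref{up1} and \eqref{low1}.

\textbf{Optimality of the exponent.} Let $G\subset\mathbb F_2^d$ be a subgroup of size $s$. By \eqref{random} there is a set $S_0\subset G$ of size $\alpha s$ with $\mathrm Q(S_0)\le5\alpha^4s^3$. Likewise there is a set $S_1\subset\mathbb F_2^d$ of size $s$ with $\mathrm Q(S_1)\le5s^2\le5\alpha^4s^3$. Choose $S$ of size $s$ with $S_0\subset S\subset S_0\cup S_1$.

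The quantity $\mathrm Q^{1/4}$ is monotone under inclusion. It equals the $L^4$ norm of the Fourier transform of the indicator function, so it is subadditive. Hence $\En\le80\alpha^4$. On the other hand, Cauchy--Schwarz gives $\mathrm Q(S)\ge|S_0|^4/|G|$, so $\En\ge\alpha^4$. Finally,
\[
\sum_{j\in G}\E[\rho^3U_{\xi j}U_{\xi'j}]=s^{-3}\,\#\{(j_1,j_2,j_3)\in S^3:j_1+j_2+j_3\in G\}\ge\alpha^3.
\]
By Jensen's inequality and \eqref{dlow}, $\Lambda\ge\E\nm{\bb_G}^2\ge\E\nm{\Dl_G}^2\ge c\alpha^3$. Since $\alpha^3\ge s^{-3/4}$, the term $C/s$ in \eqref{low1} is negligible for large $s$. \qed

\subsection{Proof of Theorem \ref{thmit}}
We reveal to the estimator all zero crossings of the underlying continuous signal. We show that there are often fewer than $0.9s$ of them, and that so few cannot locate $\g$.

\textbf{Reduction to zeros.} There are polynomials $V_j$ of degree exactly $j$ with $\cos((j+\frac12)\omega)=\cos(\omega/2)V_j(\cos\omega)$. Thus $\g\mapsto P_{\g}=\sum_{j<s}g_jV_j$ is a linear bijection from $\R^s$ onto the polynomials of degree less than $s$. The observation in row $\xi$ is the sign of $P_{\g}(\cos(\pi\xi/p))$.

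Let $Z(\g)$ be the set of roots of $P_{\g}$ in $(-1,1)$. Almost surely all roots are simple and $P_{\g}(1)\ne0$. So all $p$ possible observations are determined by $Z(\g)$ and the sign of $P_{\g}(1)$. Condition on the row indices and on any randomness of the estimator. Then $\sqrt s\,\hat\tht_S$ equals $G_+(Z(\g))$ or $G_-(Z(\g))$ for two fixed measurable maps $G_\pm$. For a finite set $z\subset(-1,1)$ put
\[
F(z,\g)=\one\Big\{\min_\pm\nm{\g-G_\pm(z)}\le\eta\sqrt s\Big\}.
\]
It suffices to show that $\E F(Z(\g),\g)\le2/3$.

\textbf{The number of zeros.} Let $\bm\psi(\omega)=(\cos((j+\frac12)\omega))_{j<s}$. By the Kac--Rice formula in the form of \cite{EK},
\[
\E|Z(\g)|=\frac1\pi\int_0^\pi\nm{\Big(\frac{\bm\psi}{\nm{\bm\psi}}\Big)'}d\omega,
\]
and the integrand is at most $\nm{\bm\psi'}/\nm{\bm\psi}$. Direct summation gives
\[
\nm{\bm\psi}^2=\frac s2+\frac{\sin2s\omega}{4\sin\omega},\qquad \int_0^\pi\nm{\bm\psi'}^2\le\frac{\pi s^3}6.
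\]
On $I=[2/s,\pi-2/s]$ we have $\nm{\bm\psi}^2\ge\frac s2\big(1-\frac{\pi}{4s\min(\omega,\pi-\omega)}\big)$, so $\int_I\nm{\bm\psi}^{-2}\le(2\pi+o(1))/s$. By Cauchy--Schwarz, $I$ contributes at most $(1/\sqrt3+o(1))s$ expected zeros.

Each end interval contributes $O(1)$. On $[0,2/s]$ this follows from $\nm{\bm\psi}^2\ge cs$ and $\nm{\bm\psi'}\le s^{3/2}$. For $t=\pi-\omega\le2/s$, replace $\bm\psi$ by $\bm\psi/t$, which leaves the integrand unchanged. Its entries $\pm\sin((j+\frac12)t)/t$ have logarithmic derivative $O(s)$. Markov's inequality now gives, for large $s$,
\begin{equation}\label{few}
\Pro(|Z(\g)|>0.9s)\le0.65.
\end{equation}

\textbf{Few zeros do not locate $\g$.} Fix $N\le0.9s$ and put $k=s-N\ge s/10$. For $z=(z_1<\cdots<z_N)$ in $(-1,1)$ and a polynomial $R$ of degree less than $k$, define $\Psi(z,R)\in\R^s$ by
\[
P_{\Psi(z,R)}(x)=R(x)\prod_{i=1}^N(x-z_i).
\]
The preimages of a nonzero $\g$ under $\Psi$ correspond to the $N$-subsets of $Z(\g)$. Let $J(z,R)$ be the Jacobian determinant of $\Psi$, and let $\varphi_s$ be the standard Gaussian density on $\R^s$. By the area formula, every measurable $\Phi\ge0$ satisfies
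\begin{equation}\label{area}
\E\sum_{z\subset Z(\g),\,|z|=N}\Phi(z,\g)=\iint\Phi(z,\Psi(z,R))\,|J(z,R)|\,\varphi_s(\Psi(z,R))\,dR\,dz.
\end{equation}

Fix $z$. The map $R\mapsto\Psi(z,R)$ is linear and injective. So $\varphi_s(\Psi)\,dR$ is proportional to a Gaussian law $\gamma_z$ under which $\Psi$ is a standard Gaussian vector in a $k$-dimensional subspace. A $k$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/k)^{k/2}$. Hence, for $6\eta\le1$,
\[
\int F(z,\Psi)\,d\gamma_z\le2\big(e\eta^2s/k\big)^{k/2}\le2(6\eta)^{s/10}.
\]
In the Jacobian matrix, the $N$ columns corresponding to $z$ are linear in $R$, and the others do not depend on $R$. So $J(z,\cdot)$ is a polynomial of degree at most $N$. Cauchy--Schwarz and Lemma \ref{hyper} give
\[
\int F(z,\Psi)\,|J|\,d\gamma_z\le\sqrt2\,(6\eta)^{s/20}\,3^s\int|J|\,d\gamma_z.
\]
Applying \eqref{area} first with $\Phi=F$ and then with $\Phi=1$, we conclude that
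\[
\E\big[F(Z(\g),\g)\,\one\{|Z(\g)|=N\}\big]\le\sqrt2\,(6\eta)^{s/20}\,3^s\,\E\binom{|Z(\g)|}{N}.
\]
Since $|Z(\g)|<s$, the sum of these bounds over $N\le0.9s$ is at most $\sqrt2\,6^s(6\eta)^{s/20}$. With $\eta=12^{-20}/6$ this equals $\sqrt2\,2^{-s}$. Together with \eqref{few}, this shows that $\E F(Z(\g),\g)\le2/3$ for large $s$. \qed

\subsection{Proof of Lemma \ref{lemcomb}}
For $\bm j=(j_1,\ldots,j_4)\in S^4$ put $m(\bm j)=\E_\xi\prod_{l=1}^4U_{\xi j_l}$. Expanding $\rho^4$ gives $\En=s^{-3}\sum_{\bm j}m(\bm j)^2$. For the Hadamard matrix, $m(\bm j)$ is the indicator of $j_1+j_2=j_3+j_4$, and $\nm{\vv_\xi}=1$. This proves the first claim.

For the DCT, let $\Pi(\xi)=\prod_l\cos(\pi\xi(2j_l+1)/(2p))$. Then $\Pi(0)=1$, $\Pi(p)=0$ and $\Pi(2p-\xi)=\Pi(\xi)$. Expanding the cosines into exponentials gives
\[
m(\bm j)=\frac1p\Big(2\sum_{\xi=0}^{2p-1}\Pi(\xi)-1\Big)=\frac{N(\bm j)}4-\frac1p,
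\]
where $N(\bm j)$ counts the $\bm\epsilon\in\{\pm1\}^4$ with $\sum_l\epsilon_l(2j_l+1)\equiv0\pmod{4p}$. If $j_1+j_2=j_3+j_4$, then $N(\bm j)\ge2$ and $m(\bm j)\ge1/4$. This gives the lower bound on $\En$.

For fixed $\bm\epsilon$, the sum ranges over an interval of length less than $8p$, which contains at most two multiples of $4p$. Each resulting equation has at most $\int_0^1|\sum_{j\in S}e^{2\pi ijt}|^4dt=\mathrm Q(S)$ solutions. So $\sum_{\bm j}N(\bm j)\le32\,\mathrm Q(S)$. Since $m(\bm j)^2\le N(\bm j)+p^{-2}$ and $s^4/p^2\le s^2\le\mathrm Q(S)$, the upper bound follows.

Finally, $\nm{\vv_\xi}^2-1$ vanishes when $\xi=0$ or $2\xi=p$. Otherwise it equals $\pm(\U\one_S)_{\tilde\xi}/(\sqrt2s)$ with $\tilde\xi=\min(2\xi,2p-2\xi)$. Each index $\tilde\xi$ arises at most twice, so $\nu\le\nm{\U\one_S}^2/(ps^2)=1/s$. \qed

{\small
\begin{thebibliography}{99}
\bibitem{ALPV} A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. \emph{Linear Algebra Appl.}, 441, 2014.
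\bibitem{Bennett} W. R. Bennett. Spectra of quantized signals. \emph{Bell Syst. Tech. J.}, 27, 1948.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. \emph{Discrete Analysis}, 2023.
\bibitem{BD} T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{DJR} S. Dirksen, H. C. Jung, and H. Rauhut. One-bit compressed sensing with partial Gaussian circulant matrices. \emph{Inf. Inference}, 9, 2020.
\bibitem{DM} S. Dirksen and S. Mendelson. Robust one-bit compressed sensing with partial circulant matrices. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{DSL} R. Dudeja, S. Sen, and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. \emph{IEEE Trans. Inform. Theory}, 70, 2024.
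\bibitem{Dunnage} J. E. A. Dunnage. The number of real zeros of a random trigonometric polynomial. \emph{Proc. London Math. Soc.}, 16, 1966.
\bibitem{EK} A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.}, 32, 1995.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GS} M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from non-linear observations. arXiv:2009.09185.
\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
\bibitem{Logan} B. F. Logan. Information in the zero crossings of bandpass signals. \emph{Bell Syst. Tech. J.}, 56, 1977.
\bibitem{NN} I. Nourdin and D. Nualart. The functional Breuer--Major theorem. \emph{Probab. Theory Related Fields}, 176, 2020.
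\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. arXiv:1610.07108.
\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. arXiv:1502.04071.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi, and B. Hassibi. The LASSO with non-linear measurements is equivalent to one with linear measurements. arXiv:1506.02181.
\bibitem{VM} J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. \emph{Proc. IEEE}, 54, 1966.
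\end{thebibliography}}

\end{document}
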